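# Taming the Analysis of GT-STORM: A Short Proof Without a Potential Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** GT-STORM, due to Zhang, Liu, Zhu, and Bentley, is a single-loop method for decentralized non-convex stochastic optimization with an $\tilde O(T^{-2/3})$ convergence rate. Its original analysis balances four coupled recursions in a potential function. We prove the convergence theorem from one recursion for the estimator error, one descent inequality, and an explicit formula for the consensus error. The disagreement among the gradient estimators is never estimated. The assumptions and the admissible parameters are unchanged, and no numerical constant grows. We also correct two powers of the step-size scale $\tau$ in the original statement. The corrected bound implies the printed one for $\tau\le1$. For large $\tau$ the printed bound is false, and two examples show that neither corrected power can be lowered.

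## 1 Introduction

In decentralized learning, the nodes of a network train a common model by sampling their own data and exchanging vectors with their neighbors. Gradient tracking [2, 3] compensates for differences among the local objectives, and recursive momentum [4, 5] reduces the sampling noise. The GT-STORM algorithm of Zhang, Liu, Zhu, and Bentley [1] combines the two with one auxiliary vector per node.

The algorithm is short, but its analysis faces two difficulties. First, the errors are coupled: disagreement among the estimators creates disagreement among the models, which feeds back into the estimators. Second, the step-size decays, so the errors need different time-dependent weights. The proof in [1] handles both with a four-term potential function, whose one-step change has three composite coefficients that must be kept non-negative. This raises a question: *Can the same guarantee be obtained without solving a system of coupled error recursions?*

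We show that it can. This paper contributes the following:

- We write the consensus error explicitly. Both updates of GT-STORM use the same mixing matrix. A new gradient term is therefore mixed the same number of times, whenever it passes from the estimator to the model. One convolution inequality then replaces both network recursions.
- We bound the estimator error and the consensus error, independently of each other, by the weighted squared path length of the iterates. The descent inequality cancels that quantity. This proves Theorem 1 of [1] on its whole parameter range.
- We correct a slip in the evaluation of two step-size sums in [1], and prove that the resulting changes to the statement are necessary.

Section 2 gives the setting and reviews earlier analyses. Section 3 states the theorem and the two lemmas behind it, Section 4 gives the examples, and Section 5 concludes. Appendix A contains the complete proof.

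## 2 Preliminaries and Related Work

Section 2.1 fixes the problem and the notation. Section 2.2 describes the closest analyses and the ideas we take from them.

### 2.1 Network Consensus Optimization

A connected network of $m\ge2$ nodes seeks a stationary point of
$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}f_i(x;\zeta),\qquad x\in\mathbb R^p .$$
Communication is described by a symmetric doubly stochastic matrix $W$ with eigenvalues $-1<\lambda_m\le\dots\le\lambda_2<\lambda_1=1$. Put $\lambda=\max\{|\lambda_2|,|\lambda_m|\}$. We also write $W$ for $W\otimes I_p$.

For a random stacked vector $z=(z_1,\dots,z_m)\in\mathbb R^{mp}$, define
$$\bar z=\frac1m\sum_i z_i,\qquad z^\perp=z-\mathbf 1\otimes\bar z,\qquad |z|^2=\frac1m\mathbb E\|z\|^2 .$$
For a random $y\in\mathbb R^p$, put $|y|^2=\mathbb E\|y\|^2$. Then
$$|z|^2=|\bar z|^2+|z^\perp|^2,\qquad \overline{Wz}=\bar z,\qquad (Wz)^\perp=Wz^\perp,\qquad |Wz^\perp|\le\lambda|z^\perp| .$$

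If $x_t$ stacks the local models at time $t$, the stationarity measure of [1] is
$$\mathcal M_t=|\nabla f(\bar x_t)|^2+|x_t^\perp|^2=\mathbb E\|\nabla f(\bar x_t)\|^2+\frac1m\mathbb E\|x_t-\mathbf 1\otimes\bar x_t\|^2 .$$
The iterate is *$\epsilon^2$-stationary* if $\mathcal M_t\le\epsilon^2$.

### 2.2 Related Work

**1) Centralized Recursive Momentum:** The estimator comes from STORM, by Cutkosky and Orabona [4], and from Hybrid-SGD [5]. Our Lemma 1 is their variance recursion, summed with the weight $1/\eta_{t-1}$ used in [4] and [1]. We claim no novelty for that lemma or for the descent inequality.

**2) Decentralized Recursive Momentum:** The only earlier proof of the GT-STORM theorem that we know is the one in [1]. The closest other results concern methods with a separate tracking variable, and do not cover GT-STORM. Xin, Khan, and Kar [6] analyze GT-HSGD with a constant step-size, without bounded gradients and with a better dependence on $m$. We follow them in summing the descent inequality and bounding accumulated errors. Their proof uses recursions for two estimator errors, the consensus error, and the tracking error. Mancino-Ball et al. [7] allow diminishing step-sizes for DEEPSTORM, using Lyapunov functions whose coefficients solve nonlinear systems of inequalities.

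**3) Analyses of Gradient Tracking:** Closing a loop of bounds between norms of whole sequences is the small-gain method, applied to gradient tracking by Nedić, Olshevsky, and Shi [3]. Koloskova, Lin, and Stich [8] compute the powers of the constant-step tracking matrix, find a block of the form $nW^n$, and deduce a contraction over long windows. Our formula (7) is a version of that computation with momentum and varying step-sizes. We sum it over the whole horizon, so no windows are needed. Recently, Alghunaim [9] combined the two disagreement variables into one Lyapunov quantity for convex problems. Our argument eliminates one of the two variables.

## 3 A Direct Analysis of GT-STORM

We recall the algorithm in Section 3.1, state the results in Section 3.2, and present the two lemmas in Section 3.3.

### 3.1 The GT-STORM Algorithm

The samples $\zeta_{i,t}\sim\mathcal D_i$ are independent across nodes and iterations. Let $\nabla F(x;\zeta_t)$ stack the unbiased stochastic gradients $\nabla f_i(x_i;\zeta_{i,t})$.

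**Algorithm 1 (GT-STORM [1]).** Start from $x_0=\mathbf 1\otimes x^0$ and $v_0=q_0=\nabla F(x_0;\zeta_0)$. For $t\ge0$, set
$$x_{t+1}=Wx_t-\eta_tv_t,\qquad v_{t+1}=\beta_{t+1}Wv_t+q_{t+1},\tag{1}$$
where the new gradient term is
$$q_{t+1}=\beta_{t+1}\big[\nabla F(x_{t+1};\zeta_{t+1})-\nabla F(x_t;\zeta_{t+1})\big]+(1-\beta_{t+1})\nabla F(x_{t+1};\zeta_{t+1}).\tag{2}$$

### 3.2 Main Theoretical Results

The assumptions and parameter conditions below are those of [1].

**Assumption 1.** There are constants $L>0$ and $\sigma,G\ge0$ such that, for all $i$ and all $x,y\in\mathbb R^p$:

- (a) $f^*=\inf f>-\infty$;
- (b) $\mathbb E\|\nabla f_i(x;\zeta)-\nabla f_i(y;\zeta)\|^2\le L^2\|x-y\|^2$;
- (c) $\mathbb E\|\nabla f_i(x;\zeta)-\nabla f_i(x)\|^2\le\sigma^2$;
- (d) $\mathbb E\|\nabla f_i(x;\zeta)\|^2\le G^2$.

By Jensen's inequality, (b) makes each $f_i$, and hence $f$, $L$-smooth. By (d), all second moments below are finite. Write $\Delta=f(x^0)-f^*$.

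**Theorem 1.** *Let Assumption 1 hold. Take $c_0,c_1>0$, put $b=1+1/c_1$ and $\theta=1-(1+c_1)\lambda^2$, and suppose that $\theta>1/c_0$. For $\tau>0$, define*
$$k_1=\frac1{2L+32bc_0L^2},\qquad k_2=\frac{\theta}{b+1/c_0},\qquad k_3=\sqrt{\frac{\theta-1/c_0}{\frac2{3\tau^3}+\frac{2L^2+1}{2c_0}}} .$$
*Choose $\omega\ge\max\{2,\tau^3/\min_jk_j^3\}$, and run Algorithm 1 with*
$$\eta_t=\frac{\tau}{(\omega+t)^{1/3}},\qquad \beta_{t+1}=1-\rho\eta_t^2,\qquad \rho=\frac2{3\tau^3}+32L^2 .$$
*Then for every $T\ge1$,*
$$\min_{1\le t\le T}\mathcal M_t\le\frac{B_T}{(T+1)^{2/3}}+\frac{\omega B_T}{T^{5/3}},\tag{3}$$
*where*
$$B_T=\frac{2\Delta}{\tau}+\frac{2c_0|v_0^\perp|^2}{\tau}+\frac{(\omega-1)^{1/3}\sigma^2}{24mL^2\tau^2}+\frac{\tau^2\rho^2\sigma^2\ln(\omega+T-1)}{8mL^2}+\frac{12bc_0\tau^3G^2\rho^2}{(\omega-1)^{1/3}} .$$

The five terms of $B_T$ correspond to the five leading terms in [1, Theorem 1]. The first two are identical, and the third is smaller. Since $\tau\le\omega^{1/3}$ and $|v_0^\perp|\le G$, the last term of (3) has the form of the remainder in [1]:
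$$O\Big(\frac{c_3\omega}{\tau T^{5/3}}\Big),\qquad c_3=\max\Big\{1,\ \frac{\omega}{m\tau^2},\ \frac{\tau^4}{\omega^{1/3}},\ \frac{\tau^3\ln(\omega+T)}m\Big\}.$$
As in [1], the hidden constant involves only $\Delta,L,\sigma,G,\rho,c_0,c_1$.

**The correction.** In the fourth and fifth terms, [1] prints $1$ and $\tau^{1/3}$ where we have $\tau^2$ and $\tau^3$. Likewise, its $c_3$ has $\tau^{4/3}$ and $\tau$ where we have $\tau^4$ and $\tau^3$. The cause is that its proof evaluates $\sum\eta_t^3$ and $\sum\eta_t^4$ using $\eta_t^3=\tau/(\omega+t)$, whereas $\eta_t^3=\tau^3/(\omega+t)$. The two statements compare as follows.

- For $\tau\le1$, Theorem 1 implies the printed statement.
- For every $\tau$, we prove the inequality that [1] reaches before the slip, with two smaller constants. It is (8) below.
- For large $\tau$, the printed statement is false, and both corrected powers are necessary (Section 4).

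The complexity orders of [1] follow from the corrected bound with a larger offset $\omega$.

**Corollary 2.** *Regard $\Delta,L,\sigma,G,\lambda,c_0,c_1$ as constants. Take $\tau=m^{1/3}$ and $\omega=Cm^4$ for a sufficiently large constant $C$. For $\epsilon\le m^{-3/2}$, Algorithm 1 produces an $\epsilon^2$-stationary iterate within $\tilde O(m^{-1/2}\epsilon^{-3})$ communication rounds and $\tilde O(m^{1/2}\epsilon^{-3})$ sample evaluations.*

The corollary in [1] takes $\omega$ of order $m^{4/3}$. Its derivation uses the uncorrected powers, and we make no claim for that choice.

### 3.3 Proofs of the Theoretical Results

Fix $T$. Sums without limits run over $t=0,\dots,T$, and $\eta_{-1}=\tau/(\omega-1)^{1/3}$. Let $g_t$ stack the gradients $\nabla f_i(x_{i,t})$, and put
$$e_t=\bar v_t-\bar g_t,\qquad S_k=\sum\eta_t^k,\qquad D=\sum\frac{|x_{t+1}-x_t|^2}{\eta_t},\qquad X=\sum_{t=0}^{T+1}\frac{|x_t^\perp|^2}{\eta_t}.\tag{4}$$
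Here $D$ is the weighted squared path length. We first bound the error of the averaged estimator in terms of $D$.

**Lemma 1 (Estimator Error).** *Under the conditions of Theorem 1,*
$$\sum\eta_t|e_t|^2\le\frac D{32}+\frac{\sigma^2}{32mL^2}\Big(\frac1{\eta_{-1}}+2\rho^2S_3\Big).\tag{5}$$

The consensus error satisfies a bound of the same kind.

**Lemma 2 (Consensus Error).** *Under the conditions of Theorem 1, with $\mu=\frac23+(1+4L^2)\eta_0^2$,*
$$\mu X\le\frac D8+2c_0|v_0^\perp|^2+4bc_0\rho^2G^2S_4 .\tag{6}$$

The simplification lies in the proof of Lemma 2, which starts from the identity
$$x_t^\perp=-\sum_{j=0}^{t-1}a_{t,j}\,W^{t-1-j}q_j^\perp,\qquad a_{t,j}=\sum_{k=j}^{t-1}\eta_k\prod_{l=j+1}^{k}\beta_l .\tag{7}$$
The network enters only through a power of $W$. The step-sizes and the momentum enter only through the scalar $a_{t,j}$. The two effects can therefore be bounded separately.

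Finally, the descent inequality gives
$$\sum\eta_t\mathcal M_t+\frac D6\le2\Delta+\frac43\sum\eta_t|e_t|^2+\mu X .$$
Since $\frac43\cdot\frac1{32}+\frac18=\frac16$, substituting the two lemmas cancels $D$ and leaves
$$\sum\eta_t\mathcal M_t\le2\Delta+2c_0|v_0^\perp|^2+\frac{\sigma^2}{24mL^2\eta_{-1}}+\frac{\rho^2\sigma^2S_3}{12mL^2}+4bc_0\rho^2G^2S_4 .\tag{8}$$
Estimating $S_3$ and $S_4$ yields Theorem 1. Appendix A proves each step.

## 4 Tightness Results

This section justifies the correction and is not used in the proof of Theorem 1.

Both examples have $m=2$, $W=\frac12\mathbf 1\mathbf 1^\top$, $L=1$, $c_0=2$, and $c_1=1$. For $\tau\ge1$ this gives $\min_jk_j=1/130$. Fix an integer $K\ge130$, set $\omega=T=(K\tau)^3$, and let $\tau\to\infty$ through the integers. The parameter conditions hold, $\rho$ decreases to $32$, and $\frac1{2K}\le\eta_t\le\frac1K$ for $0\le t\le T$. The right side of (3) is at most $2B_T/(K\tau)^2$.

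**1) The power $\tau^3$:** Take $f_1(y,z)=\sin y+z$ and $f_2(y,z)=\sin y-z$, with exact gradients and $x^0=0$. Assumption 1 holds with $\sigma=0$ and $G^2=2$, and $\mathcal M_0=1$.

By (1) and (2), the $z$-coordinates of the two nodes are $\mp\eta_0$ at time $1$, and $\mp\rho\eta_{t-1}\eta_{t-2}^2$ at each time $t\ge2$. Hence $\mathcal M_t\ge K^{-6}$ for all $0\le t\le T$.

However, the bound printed in [1], including its remainder, is $O(\tau^{-2}\ln\tau)$ here. It therefore fails for large $\tau$. The right side of (3) also tends to zero if the factor $\tau^3$ in the fifth term is replaced by any smaller power.

**2) The power $\tau^2$:** Take $p=1$, $x^0=1$, and $f_i(x;\zeta)=\phi(x)+\zeta x$, where $\zeta$ is a uniform random sign and $\phi'(x)=\max\{-2,\min\{2,x\}\}$. Assumption 1 holds with $\sigma=1$ and $G=3$.

The entries of $q_t$ lie in $[-6,6]$, so those of $x_{t+1}^\perp=-\eta_tq_t^\perp$ lie in $[-1,1]$. As long as $\bar x_t\in[-1,1]$, we therefore have $\bar g_t=\bar x_t$ and
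$$e_0=\bar\zeta_0,\qquad e_t=\beta_te_{t-1}+(1-\beta_t)\bar\zeta_t,\qquad \bar x_{t+1}=(1-\eta_t)\bar x_t-\eta_te_t .$$
By induction, $\bar x_t$ is a convex combination, with deterministic weights, of $1,-\bar\zeta_0,\dots,-\bar\zeta_{t-1}$. In particular, it stays in $[-1,1]$.

For $t\le T$, both $\beta_t$ and $1-\eta_t$ are at most $1-8/K^2$. Each recursion thus multiplies the weight of its past by at most $e^{-8}$ in $K^2$ steps. The samples with index below $t-2K^2$ have total weight at most $2e^{-8}<\frac12$ in $\bar x_t$.

The remaining variables number at most $2K^2+1$. All the variables are orthogonal and have second moment at least $\frac12$. By Cauchy–Schwarz,
$$\mathcal M_t\ge\mathbb E\bar x_t^2\ge\frac1{8(2K^2+1)}\qquad(0\le t\le T).$$
If the factor $\tau^2$ in the fourth term were replaced by a smaller power, the right side of (3) would have limit $O(K^{-3})$ as $\tau\to\infty$. This is a contradiction for large $K$.

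## 5 Conclusion

We proved the convergence theorem for GT-STORM by solving the disagreement dynamics explicitly and comparing both remaining errors with the path length of the iterates. This removes the potential function, the two network recursions, and the sign conditions on their combined coefficients. The proof covers all parameters admitted in [1], gives an explicit remainder, and identifies the correct powers of the step-size scale.

## A Proof of Main Results

We first record what the parameter choices imply. The conditions $\eta_0\le k_1$ and $\eta_0\le k_2$ give
$$L\eta_0\le\tfrac12,\qquad 32bc_0L^2\eta_0\le1,\qquad \eta_0\le1 .\tag{9}$$
The condition $\eta_0\le k_3$ gives $\frac{2\eta_0^2}{3\tau^3}\le\theta-\frac1{c_0}$ and $c_0\theta\ge1+\frac12\eta_0^2$. The first of these and (9) show that $\rho\eta_0^2\le\theta\le1$, so $\beta_t\in[0,1]$. The second, together with (9) and two uses of $\eta_0\le k_2$, shows that
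$$\frac{c_0\theta^2}{b\eta_0}\ \ge\ c_0\theta+\frac\theta b\ \ge\ 1+\frac{\eta_0^2}2+\eta_0+\frac{\eta_0}{bc_0}\ \ge\ 1+\Big(\frac32+32L^2\Big)\eta_0^2\ \ge\ \frac32\mu .\tag{10}$$

Bernoulli's inequality gives $\eta_{k+1}\ge\big(1-\frac1{3(\omega+k)}\big)\eta_k$ for $k\ge-1$. Since $\omega\ge2$ and $\eta_t\le1$, it follows for $t\ge0$ that
$$\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\frac{2}{3(\omega+t)\eta_t}=\frac{2\eta_t^2}{3\tau^3}\le\frac{2\eta_t}{3\tau^3}.\tag{11}$$
It also follows that $(k+1)\eta_{k+1}-k\eta_k\ge\frac23\eta_k$ for $k\ge0$. Summing gives
$$\frac1t\sum_{k=0}^{t-1}\eta_k\le\frac32\eta_t\qquad(t\ge1).\tag{12}$$

### A.1 Proof for Lemma 1

Let $\mathbb E_t$ denote expectation given $\zeta_0,\dots,\zeta_t$, which determine $e_t$ and $x_{t+1}$. By (2), $\mathbb E_tq_{t+1}=g_{t+1}-\beta_{t+1}g_t$. Averaging (1) over the nodes therefore gives
$$e_{t+1}=\beta_{t+1}e_t+\bar\xi,\qquad \xi=q_{t+1}-\mathbb E_tq_{t+1}.$$
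Centering does not increase a second moment, so (2) and Assumption 1(b),(c) give $|\xi|\le L|x_{t+1}-x_t|+\rho\eta_t^2\sigma$. The $m$ blocks of $\xi$ are conditionally independent and centered. Hence
$$|e_{t+1}|^2=\beta_{t+1}^2|e_t|^2+\frac{|\xi|^2}m\le\beta_{t+1}|e_t|^2+\frac2m\Big(L^2|x_{t+1}-x_t|^2+\rho^2\sigma^2\eta_t^4\Big).$$
Independence also gives $|e_0|^2\le\sigma^2/m$.

By (11) and the choice of $\rho$, we have $\beta_{t+1}/\eta_t\le1/\eta_{t-1}-32L^2\eta_t$. Dividing the recursion by $\eta_t$ and telescoping, we get
$$32L^2\sum\eta_t|e_t|^2\le\frac{\sigma^2}{m\eta_{-1}}+\frac{2L^2}mD+\frac{2\rho^2\sigma^2}mS_3 .$$
Since $m\ge2$, this proves (5). ∎

### A.2 Proof for Lemma 2

Because $x_0^\perp=0$, unrolling (1) gives
$$x_t^\perp=-\sum_{k=0}^{t-1}\eta_kW^{t-1-k}v_k^\perp,\qquad v_k^\perp=\sum_{j=0}^k\Big(\prod_{l=j+1}^k\beta_l\Big)W^{k-j}q_j^\perp .$$
The product $W^{t-1-k}W^{k-j}$ does not depend on $k$, which proves (7).

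The step-sizes decrease, so the mean of $\eta_j,\dots,\eta_{t-1}$ is at most the mean of $\eta_0,\dots,\eta_{t-1}$. The latter is at most $\eta_0$ and, by (12), at most $\frac32\eta_t$. Thus $0\le a_{t,j}\le(t-j)\sqrt{3\eta_0\eta_t/2}$. With $h_n=n\lambda^{n-1}$ for $n\ge1$ (and $0^0=1$), we obtain
$$\frac{|x_t^\perp|}{\sqrt{\eta_t}}\le\sqrt{\frac{3\eta_0}2}\ \sum_{j=0}^{t-1}h_{t-j}\,|q_j^\perp| .\tag{13}$$

We next bound the two factors of this convolution. From $1=(\lambda+(1-\lambda))^2\le(1+c_1)\lambda^2+b(1-\lambda)^2$ we get $(1-\lambda)^2\ge\theta/b$. Also $1-\lambda^2\ge\theta$. Therefore
$$\|h\|_1=\frac1{(1-\lambda)^2}\le\frac b\theta,\qquad \|h\|_2^2=\frac{1+\lambda^2}{(1-\lambda^2)^3}\le\frac1{(1-\lambda)^2(1-\lambda^2)}\le\frac b{\theta^2}.$$
For $j\ge1$, (2) and Assumption 1(b),(d) give $|q_j^\perp|\le|q_j|\le L|x_j-x_{j-1}|+\rho G\eta_{j-1}^2$. Hence
$$\Big(\sum_{j=1}^T|q_j^\perp|^2\Big)^{1/2}\le L\sqrt{\eta_0D}+\rho G\sqrt{S_4}.$$

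Take the $\ell^2$ norm of (13) over $1\le t\le T+1$. Separate the term $j=0$, and apply Young's convolution inequality $\|h*u\|_2\le\|h\|_1\|u\|_2$ to the rest:
$$\sqrt X\le\sqrt{\frac{3b\eta_0}{2\theta^2}}\ \Big(|v_0^\perp|+L\sqrt{b\eta_0D}+\rho G\sqrt{bS_4}\Big).$$
By (10), the prefactor is at most $\sqrt{c_0/\mu}$. Squaring with $(r+s+u)^2\le2r^2+4s^2+4u^2$ gives
$$\mu X\le2c_0|v_0^\perp|^2+4bc_0L^2\eta_0D+4bc_0\rho^2G^2S_4 .$$
By (9), the coefficient of $D$ is at most $1/8$. ∎

### A.3 Proof for Theorem 1

Since $\bar x_{t+1}=\bar x_t-\eta_t\bar v_t$, smoothness and the polarization identity give
$$2f(\bar x_{t+1})\le2f(\bar x_t)-\eta_t\|\nabla f(\bar x_t)\|^2-\eta_t(1-L\eta_t)\|\bar v_t\|^2+\eta_t\|\bar v_t-\nabla f(\bar x_t)\|^2 .$$
Smoothness of the $f_i$ also gives
$$|\bar v_t-\nabla f(\bar x_t)|^2\le\big(|e_t|+L|x_t^\perp|\big)^2\le\tfrac43|e_t|^2+4L^2|x_t^\perp|^2 .$$
Take expectations, sum over $t$, and add $\sum\eta_t|x_t^\perp|^2$ to both sides. Using $L\eta_t\le\frac12$ and $\sum\eta_t|x_t^\perp|^2\le\eta_0^2X$, we find
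$$\sum\eta_t\mathcal M_t+\frac12\sum\eta_t|\bar v_t|^2\le2\Delta+\frac43\sum\eta_t|e_t|^2+(1+4L^2)\eta_0^2X .\tag{14}$$

Splitting each step into its mean and its disagreement gives
$$|x_{t+1}-x_t|^2\le\eta_t^2|\bar v_t|^2+2|x_t^\perp|^2+2|x_{t+1}^\perp|^2 .$$
As $\eta_t$ decreases, it follows that $D\le\sum\eta_t|\bar v_t|^2+4X$. Adding one sixth of this to (14) and discarding the surplus $\frac13\sum\eta_t|\bar v_t|^2$ yields
$$\sum\eta_t\mathcal M_t+\frac D6\le2\Delta+\frac43\sum\eta_t|e_t|^2+\mu X .$$
Lemmas 1 and 2 now give (8).

It remains to estimate the sums. Comparison with integrals gives
$$\frac{S_3}{\tau^3}\le\frac1{\omega+T}+\ln(\omega+T-1)\le\frac32\ln(\omega+T-1),\qquad S_4\le\frac{3\tau^4}{(\omega-1)^{1/3}},$$
where we used $\omega+T\ge3$ and $\frac13\le\frac12\ln2$. The right side of (8) is therefore at most $\tau B_T$. Its left side is at least $T\eta_T\min_{1\le t\le T}\mathcal M_t$. By concavity of the cube root,
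$$\min_{1\le t\le T}\mathcal M_t\le\frac{(\omega+T)^{1/3}}{T}B_T\le\frac{T+(\omega+2)/3}{T\,(T+1)^{2/3}}B_T\le\frac{B_T}{(T+1)^{2/3}}+\frac{\omega B_T}{T^{5/3}} .\qquad∎$$

### A.4 Proof for Corollary 2

For $\tau\ge1$, the numbers $k_1,k_2,k_3$ are bounded below and $\rho$ is bounded above by positive constants. Thus $\omega=Cm^4$ is admissible for large $C$, and substitution gives $B_T=\tilde O(m^{-1/3})$. The first inequality in the last display of Section A.3 then gives
$$\min_{1\le t\le T}\mathcal M_t=\tilde O\big(m^{-1/3}T^{-2/3}+m/T\big).$$
So $T=\tilde O(m^{-1/2}\epsilon^{-3}+m\epsilon^{-2})$ iterations suffice, and the first term dominates when $\epsilon\le m^{-3/2}$. Each iteration uses $O(1)$ communication rounds and $O(m)$ sample evaluations. ∎
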